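\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Sdk}{\mathcal S_{d,k}}
\newcommand{\G}{\widehat G}
\newcommand{\En}{\mathcal E}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fn}[1]{|\!|\!|#1|\!|\!|}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Least Squares on Fixed-Cardinality Subsets:\\
Exact Stability Constant and Sharp Sampling Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how many random \(k\)-subsets of \(d\) items are needed to fit all interactions up to order \(D\), and how stable the resulting fit is. Put \(m=\min(k,d-k)\), \(p=\binom dD\), and \(q=\binom mD\). Our main theorem gives the limit of the smallest eigenvalue of the empirical Gram matrix at every sample size \(n\). Both \(k\) and \(D\) may grow with \(d\), even linearly; only orders very close to \(m\) are excluded. The limit is an explicit function of \(p/n\) and of the coverage of the least observed \(D\)-subset. It passes, through a phase transition, from the Bai--Yin value of Gaussian designs to a value set by that subset. Consequently, \(n^\star=\max\{p,(p\log p)/q\}\) is a sharp threshold. Below it, the model is not identifiable. Above it, least squares is stable and has the same asymptotic risk as under a Gaussian design. The proof uses a Poisson chaos expansion, in which a small eigenvalue can be detected from only \(O(\log p)\) subsets at a time.

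\smallskip
\noindent\textbf{Keywords.}
Combinatorial regression; inclusion matrix; Johnson graph; least squares; Poisson chaos; random design; smallest eigenvalue.
\end{abstract}

\section{Introduction}

A laboratory prepares random mixtures of \(k\) compounds from a library of \(d\), and plans to fit every interaction among at most \(D\) compounds. How many mixtures should it test? Two requirements are evident. There must be as many experiments as parameters, and every group of \(D\) compounds must occur together at least once. We show that, asymptotically, nothing else is needed, and we compute how much the fit can amplify errors once both requirements are met.

Let \(\Sdk\) be the collection of the \(N=\binom dk\) subsets of \([d]\) of size \(k\). The data are
\[
  Y_j=f^\star(S_j)+\varepsilon_j,\qquad j=1,\ldots,n,
\]
with \(S_1,\ldots,S_n\) independent and uniform on \(\Sdk\). The fitted space \(U_D\) consists of the polynomials of degree at most \(D\) in the membership indicators. For \(D\le m=\min(k,d-k)\), its dimension is \(p=\binom dD\). Stability is measured by the smallest eigenvalue of the empirical Gram matrix,
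\[
  \lmin(\G)=\min_{f\in U_D\setminus\{0\}}
  \frac{n^{-1}\sum_{j=1}^nf(S_j)^2}{N^{-1}\sum_{S\in\Sdk}f(S)^2}.
\]
\citet{Biau2026} shows that a sample of order \(p\log p\) keeps this quantity above \(1/2\). He also shows that directions missed by the sample force a lower bound on the minimax risk, and computes their expected number at the full order \(D=m\). For \(D<m\), these results do not locate the transition between the two situations.

\paragraph{Dimension and coverage.}
Take \(k\le d/2\). One observation contains \(q=\binom mD\) subsets of size \(D\), so a given \(D\)-subset is covered \(\Delta=nq/p\) times on average. The two requirements above read \(n\ge p\) and, to first order, \(\Delta\ge\log p\). They suggest the threshold
\begin{equation}\label{eq:nstar}
  n^\star=\max\left\{p,\ \frac{p\log p}{q}\right\}.
\end{equation}
Let \(y=p/n<1\), and let \(a\Delta\) be the typical coverage of the least covered \(D\)-subset. We prove that
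\[
  \lmin(\G)=\sup_{0\le b\le a,\ b<1}\ b\left(1-\frac y{1-b}\right)+o_{\P}(1).
\]
The leading term becomes positive exactly when \(n\) passes \(n^\star\).

\paragraph{Contributions and scope.}
The formula holds for every \(D<m\) when \(m=d^{o(1)}\), and for every \(D\le m-m^{2/3}\) in general. It shows that the logarithm in the \(p\log p\) rule should be divided by \(\binom mD\). For pairwise interactions, it therefore disappears once \(m\) exceeds about \(2\sqrt{\log d}\). We also obtain the exact risk of least squares from \(n^\star\) onward. All results are asymptotic and concern uniform sampling.

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:main} states the theorems, and Section~\ref{sec:method} describes their ingredients. Section~\ref{sec:discussion} lists what remains open. Complete proofs are in the Supplementary Material.

\section{Related work}\label{sec:related}

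\paragraph{Random least squares.}
The \(p\log p\) condition comes from bounded leverage and matrix Chernoff inequalities \citep{CDL2013,Tropp2012}. Small-ball and fourth-moment arguments remove the logarithm when no function in the model concentrates on a rare event \citep{KM2015,Oliveira2016}. The space \(U_D\) contains indicators of events of probability \(q/p\), so these arguments do not reach \eqref{eq:nstar}. On the hypercube, \citet{Weinberger2026} shows that the worst subspace of low-degree polynomials needs an oversampling factor exponential in the degree. \citet{Mourtada2022} proves that no design distribution has minimax risk below \(\sigma^2p/(n-p+1)\). We reuse his combination of leave-one-out identities with Jensen's inequality.

\paragraph{Ranks of evaluation matrices.}
Our design matrix is the higher inclusion matrix of a random hypergraph. For fixed \(k\) and \(D\), \citet{GPS2014} locate its full-rank threshold within a logarithmic factor and ask for the precise value. For \(D=1\), \citet{VW2026} find this value when \(k\) is fixed, and also prove full rank for growing \(k\). On the hypercube, rank is studied by \citet{ASW2015} and, at the exact dimension for fixed degree, by \citet{Luh2026}, who raises the questions of conditioning and growing degree. These rank theorems do not control the smallest eigenvalue.

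\paragraph{Extreme eigenvalues.}
For independent entries with finite fourth moment, the smallest eigenvalue tends to \((1-\sqrt y)^2\) \citep{BaiYin1993}. For polynomial features of independent coordinates, \citet{Yaskov2021} treats the bulk spectrum at growing degree, and \citet{KNH2024} treat extreme eigenvalues at fixed degree. Outliers caused by atypical degrees are known for Erd\H os--R\'enyi graphs \citep{ADK2021} and for sparse rectangular matrices with independent Bernoulli entries \citep{DWWZ2025}. The second branch of our limit has the form found in the latter model, and the radial test functions in our upper bound are borrowed from this literature. Our lower bound needs another argument, because the \(q\) nonzero entries of a row are determined by only \(k\) items.

\paragraph{Poisson chaos.}
We use the chaos expansion in the form given by \citet{LP2011}. The action of a Poisson count on this expansion is the classical creation--annihilation representation \citep{HP1984}. Gradual truncation in the number of particles is a standard device in many-body theory; see \citet{LS2001}.

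\section{Model and main results}\label{sec:main}

\subsection{Statistical experiment}

Complementation preserves polynomial degree, so we assume throughout that \(k=m\le d/2\). The norm \(\|\cdot\|\) is that of \(L^2\) under the uniform law on \(\Sdk\), and \(\E_S\) averages over an independent uniform \(S\). The letter \(T\) always denotes a \(D\)-subset. The indicators \(h_T(S)=\one_{\{T\subseteq S\}}\) form a basis of \(U_D\) \citep{Gottlieb1966}. Let \(x(S)\in\R^p\) collect the values of an orthonormal basis. Then \(\E_S[x(S)x(S)^\top]=I_p\), permutation symmetry gives \(|x(S)|^2=p\), and
\[
  \G=\frac1n\sum_{j=1}^nx(S_j)x(S_j)^\top .
\]
The noise variables are i.i.d., centered, independent of the design, and have variance \(\sigma^2\).

We let \(d\to\infty\), with \(k\), \(D\), and \(n\) depending on \(d\), under the single assumption
\begin{equation}\label{eq:H}
  1\le D<k,\qquad \frac{\log(N/p)}{\log\log N}\longrightarrow\infty .
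\end{equation}
Thus the domain exceeds the model by more than any power of \(\log N\). Since
\begin{equation}\label{eq:ratio}
  \frac Np=\prod_{i=0}^{k-D-1}\frac{d-D-i}{k-i}\ge\left(\frac{d-D}k\right)^{k-D},
\end{equation}
the assumption holds in both ranges announced in the introduction.

\subsection{The smallest eigenvalue}

Write
\[
  \ell=\log p,\qquad q=\binom kD,\qquad y=\frac pn,\qquad \Delta=\frac{nq}p .
\]
The Poisson rate function \(I(b)=1-b+b\log b\) decreases from \(1\) to \(0\) on \([0,1]\). Define \(a\in[0,1]\) by
\[
  I(a)=\min\{1,\ell/\Delta\},
\]
and consider the continuous function
\[
  \Lambda(y,a)=
  \begin{cases}
    (1-\sqrt y)^2,& y<1,\ a\ge1-\sqrt y,\\[.5ex]
    a\left(1-\dfrac y{1-a}\right),& y<1,\ a<1-\sqrt y,\\[1.5ex]
    0,& y\ge1.
  \end{cases}
\]

\begin{theorem}[Exact stability constant]\label{thm:main}
Under \eqref{eq:H}, for every sequence of sample sizes,
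\[
  \lmin(\G)-\Lambda(y,a)\longrightarrow0\qquad\text{in probability.}
\]
\end{theorem}

If \(q\gg\log p\), the design is as stable as a Gaussian one. This includes \(k=\lfloor d/2\rfloor\) with any \(D\le0.49\,d\). If \(q\ll\log p\), as happens for fixed \(k\), the limit is \(a\), so the least covered indicator is asymptotically the worst function in the model. When \(q\) and \(\log p\) are comparable, the two effects interact, with a transition on the curve \(a=1-\sqrt y\).

\subsection{The sampling threshold for least squares}

Let \(\widehat f^{\,\mathrm{LS}}\) be a least-squares fit in \(U_D\).

\begin{theorem}[Sharp threshold]\label{thm:ls}
Assume \eqref{eq:H} and fix \(\kappa\in(0,1)\).
\begin{enumerate}
\item[(i)] If \(n\le(1-\kappa)n^\star\), then \(\G\) is singular with probability tending to one. Even without noise, for every sequence \(M_d\),
\[
  \inf_{\widehat f}\sup_{f^\star\in U_D}\P\bigl(\|\widehat f-f^\star\|>M_d\bigr)\longrightarrow1 .
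\]
\item[(ii)] If \(n\ge(1+\kappa)n^\star\), then \(\P\{\lmin(\G)\ge c_\kappa\}\to1\) for some \(c_\kappa>0\) depending only on \(\kappa\). For \(f^\star\in U_D\),
\begin{equation}\label{eq:risk}
  \E\bigl[\|\widehat f^{\,\mathrm{LS}}-f^\star\|^2\bigm|S_1,\ldots,S_n\bigr]
  =\{1+o_{\P}(1)\}\frac{\sigma^2p}{n-p}.
\end{equation}
For arbitrary \(f^\star\), with component \(f^\perp\) orthogonal to \(U_D\),
\begin{equation}\label{eq:oracle}
  \|\widehat f^{\,\mathrm{LS}}-f^\star\|^2
  =\|f^\perp\|^2+O_{\P}\Bigl((\sigma^2+\|f^\perp\|^2)\frac pn\Bigr).
\end{equation}
\end{enumerate}
\end{theorem}

To first order in \(n\), there is thus no range in which the model is identifiable but badly estimated. Equation~\eqref{eq:oracle} is the in-probability counterpart of the stable least-squares bound of \citet{Biau2026}, now valid down to the identifiability threshold.

\section{Coherence, chaos, and coverage}\label{sec:method}

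\subsection{Coherence of the Johnson kernel}

The correlation \(x(S)^\top x(S')/p\) depends only on the distance \(t=k-|S\cap S'|\). Denote it by \(\varphi(t)\), and set
\[
  \mu=\frac1q+\frac2{\ell^2},\qquad \mathcal B=\{t:|\varphi(t)|>\mu\}.
\]
Neighboring subsets can have correlation close to one. The next result shows that correlations above \(\mu\) are nevertheless very rare.

\begin{proposition}[Coherence]\label{prop:kernel}
Under \eqref{eq:H}, for all large \(d\) and every \(S'\in\Sdk\),
\[
  \P_S\bigl(k-|S\cap S'|\in\mathcal B\bigr)\le\frac1{p\ell^2}.
\]
\end{proposition}

\subsection{Test fields of low degree}

In the rest of this section, the sample is Poissonized. Each \(S\) occurs \(\omega_S\) times, where the \(\omega_S\) are independent Poisson variables of mean \(n/N\), and \(\G=n^{-1}\sum_S\omega_Sx(S)x(S)^\top\).

For a function \(g\) of \(\omega\), put \(\nabla_Sg(\omega)=g(\omega+\delta_S)-g(\omega)\). For a finite multiset \(A=S_1+\cdots+S_r\), put \(\nabla_A=\nabla_{S_1}\cdots\nabla_{S_r}\) and \(g_A=\E[\nabla_Ag]\). Sums over multisets are weighted as
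\[
  \int\Phi(A)=\sum_{r\ge0}\frac{(n/N)^r}{r!}\sum_{S_1,\ldots,S_r}\Phi(S_1+\cdots+S_r).
\]
For square-integrable \(g,g'\), the chaos isometry \citep[Theorem~1.1]{LP2011} states that \(\E[gg']=\int g_Ag'_A\). The definition of the weights gives
\begin{equation}\label{eq:shift}
  n\int\E_S\Phi(A,S)=\int\sum_{S\in A}\Phi(A-S,S),
\end{equation}
where members of \(A\) are always counted with multiplicity.

A \emph{field} is a function \(f:\Sdk\to\R^p\), depending on \(\omega\), whose coordinates belong to \(U_D\). Its squared norm and energy are
\[
  \fn f^2=\E\|f\|^2=\int\|f_A\|^2,\qquad
  \En(f)=\E\Bigl[\frac1n\sum_S\omega_S|f(S)|^2\Bigr].
\]
It has degree at most \(L\) if \(f_A=0\) whenever \(|A|>L\). The Poisson identity \(\E[\omega_Sg(\omega)]=(n/N)\E[g(\omega+\delta_S)]\) and the isometry yield
\begin{equation}\label{eq:energy}
  \En(f)=\int\E_S|f_A(S)+f_{A+S}(S)|^2 .
\end{equation}

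\begin{lemma}[Truncation]\label{lem:trunc}
Let \(F\) be bounded and Lipschitz on \([0,\infty)\), with \(\int_t^\infty F'(s)^2\,\mathrm ds\le\theta F(t)^2\) for all \(t\). Put \(\psi(S)=F(\G)x(S)\). For \(L>0\), define the field \(f\) by \(f_A=(1-|A|/L)_+\psi_A\). Then
\[
  \fn{\psi-f}^2\le\frac\theta L\fn\psi^2,\qquad
  \En(f)^{1/2}\le\En(\psi)^{1/2}+\frac{\sqrt{y\theta}}L\fn\psi .
\]
\end{lemma}

With an exponential \(F\), this lemma turns a small eigenvalue into a field of small energy and degree \(O(\ell)\). It is then enough to bound \eqref{eq:energy} from below on multisets of size \(O(\ell)\).

\subsection{Matching bounds}

In the next two propositions, \eqref{eq:H} holds, \(y\to y_0\in[0,1]\), and \(\ell/\Delta\to\gamma\in[0,\infty]\). Let \(a_0\) be the limit of \(a\).

\begin{proposition}[Lower bound]\label{prop:lower}
If \(z<\Lambda(y_0,a_0)\), then \(\P\{\lmin(\G)\le z\}\to0\).
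\end{proposition}

\begin{proposition}[Upper bound]\label{prop:upper}
If \(z>\Lambda(y_0,a_0)\), then \(\P\{\lmin(\G)\le z\}\to1\).
\end{proposition}

When \(\gamma=0\), the lower bound follows from Proposition~\ref{prop:kernel}. When \(\gamma>0\), a multiset of size \(O(\ell)\) can contain the same \(D\)-subset of order \(\Delta\) times. We separate such heavy subsets from the others. For any \(\tau\in(0,1)\), the heavy part of a field has energy at least \(\tau a\) per unit mass, and the remainder has energy at least \(\tau-\tau y/(1-\tau)\), up to small errors. Maximizing the smaller of the two over \(\tau\) gives \(\Lambda(y,a)\).

\section{Discussion}\label{sec:discussion}

The stability of an interaction model on random subsets is determined by two numbers: the parameters per observation, and the coverage of the least observed interaction. Poor coverage lowers the accuracy in the worst direction, but \eqref{eq:risk} shows that it has no first-order effect on the integrated risk above \(n^\star\).

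We have not treated the largest eigenvalue, the width of the transition, or the nearly saturated orders excluded by \eqref{eq:H}. Some restriction of this kind is natural: when \(p\) is a fixed fraction of \(N\), repeated draws reduce the number of distinct observations by a constant factor at sample sizes of order \(p\).

\clearpage
\appendix
\section*{Supplementary Material}

Assumption \eqref{eq:H} is in force throughout, and inequalities are asserted for large \(d\). We write \(u=k-D\ge1\). Sections~\ref{app:chaos}--\ref{app:upper} use the Poissonized sample.

\section{Johnson kernel estimates}

\subsection{Two formulas for the kernel}

Put \(k'=d-k\), and let \((z)_i\) be the falling factorial. The harmonic level \(U_r\cap U_{r-1}^\perp\) has dimension \(\binom dr-\binom d{r-1}\). At distance \(t\), its projection kernel equals this dimension times the Hahn polynomial \citep[Section~3.2]{BI1984}
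\[
  \sum_i(-1)^i\binom ri\frac{(d+1-r)_i\,(t)_i}{(k)_i\,(k')_i}.
\]
The sum over \(r\le D\) telescopes, because
\[
  \left\{\binom dr-\binom d{r-1}\right\}\binom ri(d+1-r)_i
  =\binom dr\binom ri(d-r)_i-\binom d{r-1}\binom{r-1}i(d-r+1)_i .
\]
Hence
\begin{equation}\label{eq:phi1}
  \varphi(t)=\sum_{i=0}^D(-1)^i\binom Di\frac{(d-D)_i\,(t)_i}{(k)_i\,(k')_i}
  ={}_3F_2(-t,-D,D-d;-k,-k';1).
\end{equation}
Sheppard's transformation \citep[Corollary~3.3.4]{AAR1999}, read as an identity of rational functions of \(k\) and \(k'\), rewrites this series as
\[
  \frac{(u)_t\,(k'-D)_t}{(k)_t\,(k')_t}\ {}_3F_2(-t,-D,1-t;\,u-t+1,\,k'-D-t+1;1).
\]
For \(t\ge1\), this says that
\[
  \binom kt\binom{k'}t\varphi(t)
  =\sum_{i=0}^t(-1)^i\Bigl(1-\frac it\Bigr)\binom Di\binom{k-D}{t-i}\binom{k'-D}{t-i}.
\]
Let \(Q\) and \(Q'\) be independent uniform \(t\)-subsets of \([k]\) and \([k']\). Taking absolute values gives
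\begin{equation}\label{eq:phi2}
  |\varphi(t)|\le\P\bigl(Q\cap[D]=Q'\cap[D]\bigr),
\end{equation}
which also holds for \(t=0\).

\subsection{Proof of Proposition~\ref{prop:kernel}}

Let \(\pi\) be the probability to be bounded. We use \(\ell\le D\log d\) repeatedly.

\emph{Case 1: \(k\le d^{1/10}\).}
By \eqref{eq:phi2},
\[
  |\varphi(t)|\le\P(Q\cap[D]=\varnothing)+\P(Q'\cap[D]\ne\varnothing)
  \le\binom ut\Big/\binom kt+\frac{2k^2}d .
\]
The last term is at most \(\ell^{-2}\). The ratio equals \(1/q\) at \(t=u\) and vanishes for \(t>u\). Thus every \(t\in\mathcal B\) has the form \(u-i\) with \(i\ge1\), and satisfies \(\binom kt\le\ell^2\binom ui\le\ell^2k^i\). A union bound over the \((D+i)\)-subsets of \(S'\) shows that this distance has probability at most \(\binom kt^2/\binom d{D+i}\). Since \(p/\binom d{D+i}\le(2k/d)^i\),
\[
  p\pi\le\ell^4\sum_{i\ge1}(2k^3/d)^i\le\ell^{-2}.
\]

\emph{Case 2: \(k>d^{1/10}\) and \(D\le\sqrt{\log d}\).}
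The mean distance is \(\bar t=kk'/d\ge k/2\). The fraction in \eqref{eq:phi1} is a product of \(i\) factors, each equal to \(t/\bar t+O(D/k)\), and \(0\le t/\bar t\le2\). Therefore
\[
  |\varphi(t)-(1-t/\bar t)^D|=O(6^DD^2/k)=o(\ell^{-2}).
\]
So \(t\in\mathcal B\) implies \(|t-\bar t|\ge k/(2\ell^2)\). Hoeffding's inequality for the hypergeometric law gives \(\pi\le2\exp\{-k/(2\ell^4)\}\). This suffices because \(\ell\le(\log d)^{3/2}\).

\emph{Case 3: \(k>d^{1/10}\) and \(D>\sqrt{\log d}\).}
Now \(\ell\le D^3\), so \(\log\ell=o(D)\). For \(M\in\{k,k'\}\), put \(t_M=\min(t,M-t)\). A uniform \(t_M\)-subset of \([M]\) meets \([D]\) in a prescribed set of size \(i\le t_M\) with probability at most
\[
  \min\bigl\{2^{-i},\ (1-(D-i)/M)^{t_M}\bigr\}.
\]
Condition on one of the two sets in \eqref{eq:phi2}, and apply this bound to the other set or to its complement. Distinguishing \(i>D/2\) from \(i\le D/2\), or using \(i\le t_M\), gives
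\begin{equation}\label{eq:phi3}
  |\varphi(t)|\le\max\bigl\{2^{-D/2},e^{-Dt_M/(2M)}\bigr\},\qquad
  |\varphi(t)|\le\Bigl(\frac{M-D+t_M}M\Bigr)^{t_M}.
\end{equation}
Let \(t\in\mathcal B\). The first bound shows that \(t_M\le4M(\log\ell)/D=o(M)\) for both values of \(M\).

We cannot have \(k/2<t\le k'/2\). In that case, \(Q\) misses at least half of \([D]\) with probability at most \(2^D(t_k/k)^{D/2}\le2^{-D}\), while \(Q'\) contains a prescribed set of more than \(D/2\) items with probability at most \(2^{-D/2}\). Then \eqref{eq:phi2} would give \(|\varphi(t)|<\ell^{-2}\).

Hence either \(t\le k/2\) and \(t_k=t_{k'}\), or \(t>k'/2\), which forces \(k'<2k\). In both cases,
\[
  t_k\le t_{k'}\le t_*:=8k(\log\ell)/D .
\]
Moreover, a set at distance \(t\) from \(S'\) differs from \(S'\) or from its complement in exactly \(t_k+t_{k'}\) items. It follows that \(N\pi\le2\sum_{j\le2t_*}\binom dj\). We must show that \(N\pi\le(N/p)\ell^{-2}\).

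If \(D\le k/2\), then \(t_*=o(k)\), so \(N\pi\le\exp\{o(k\log(d/k))\}\). By \eqref{eq:ratio}, \(\log(N/p)\ge(k/4)\log(d/k)\), which is enough.

If \(D>k/2\), then \(t_*=O(\log d)\), so \(N\pi\le\exp\{O(\log^2d)\}\). When \(u\ge k^{3/4}\), we conclude from \(\log(N/p)\ge u\log(1+u/k)\ge\sqrt k/2\).

Finally, let \(u<k^{3/4}\). The second bound in \eqref{eq:phi3} gives \((2k^{-1/4})^{t_k}\ge\ell^{-2}\ge k^{-3}\), so \(t_k\le12\). If \(t>k'/2\), then \(k'-k\le t_*\), and the same argument gives \(t_{k'}\le12\). Thus \(N\pi\le d^{25}\). Since \(\log N\ge k\log2\), assumption \eqref{eq:H} gives \(N/p\ge d^{30}\). This finishes the proof. \qed

\section{Chaos estimates}\label{app:chaos}

\subsection{Proof of Lemma~\ref{lem:trunc}}

Put \(\Psi(t)=\int_t^\infty F'(s)^2\,\mathrm ds\). By Cauchy--Schwarz,
\[
  \{F(t')-F(t)\}^2\le(t'-t)\{\Psi(t)-\Psi(t')\}.
\]
Let \(G'=\G+x(S)x(S)^\top/n\). Apply this inequality to each pair of eigenvalues of \(G'\) and \(\G\), multiply by the squared inner product of their eigenvectors, and sum. This yields
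\[
  \|\nabla_S\psi\|^2=\tr\bigl[\{F(G')-F(\G)\}^2\bigr]
  \le\tr\bigl[(G'-\G)\{\Psi(\G)-\Psi(G')\}\bigr]
  \le\frac1nx(S)^\top\Psi(\G)x(S).
\]
Since \(\fn\psi^2=\E\tr F(\G)^2\), equation \eqref{eq:shift} gives
\[
  \int|A|\,\|\psi_A\|^2=n\,\E_S\E\|\nabla_S\psi\|^2\le\E\tr\Psi(\G)\le\theta\fn\psi^2 .
\]
The multiplier \(\chi(j)=(1-j/L)_+\) satisfies \(\{1-\chi(j)\}^2\le j/L\), which proves the first claim. Next, \(f_A+f_{A+S}\) differs from \(\chi(|A|)(\psi_A+\psi_{A+S})\) by \(\psi_{A+S}\) times a scalar of modulus at most \(1/L\). By \eqref{eq:shift} and the bound \(|g(S)|^2\le p\|g\|^2\) on \(U_D\),
\[
  \int\E_S|\psi_{A+S}(S)|^2\le y\int|A|\,\|\psi_A\|^2\le y\theta\fn\psi^2 .
\]
The second claim follows from the triangle inequality in \eqref{eq:energy}. \qed

\subsection{An energy inequality}

For vectors \(\alpha,\beta\) and \(0<\tau<1\), completing the square gives
\begin{equation}\label{eq:square}
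  |\alpha+\beta|^2\ge\tau|\alpha|^2-\frac\tau{1-\tau}|\beta|^2 .
\end{equation}

\begin{lemma}\label{lem:energy}
Every field \(f\) of degree at most \(L\) satisfies, for \(0<\tau<1\),
\[
  \En(f)\ge\tau\Bigl(1-\frac L{\ell^2}\Bigr)\fn f^2
  -\frac\tau{1-\tau}\Bigl(y+\frac L\Delta+\frac{2yL}{\ell^2}\Bigr)
  \bigl(\fn f^2-\|f_\varnothing\|^2\bigr).
\]
\end{lemma}

\begin{proof}
Call \((A,S)\) separated if no member of \(A\) is at a distance in \(\mathcal B\) from \(S\). Keep only the separated pairs in \eqref{eq:energy}, and apply \eqref{eq:square} with \(\alpha=f_A(S)\) and \(\beta=f_{A+S}(S)\). Proposition~\ref{prop:kernel} and \(|f_A(S)|^2\le p\|f_A\|^2\) give
\[
  \E_S\bigl[\one_{\mathrm{sep}}|f_A(S)|^2\bigr]\ge(1-L/\ell^2)\|f_A\|^2 .
\]
By \eqref{eq:shift}, the total of the terms \(|\beta|^2\) is \(n^{-1}\int\sum_S|f_A(S)|^2\), where the sum runs over the members \(S\) of \(A\) for which \((A-S,S)\) is separated. The corresponding vectors \(x(S)\) have pairwise correlations at most \(\mu\) in modulus. By Gershgorin's theorem, the sum is at most \(p(1+\mu L)\|f_A\|^2\), and it is empty for \(A=\varnothing\). Finally, \(y/q=1/\Delta\).
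\end{proof}

\section{Sparse coverage}\label{app:sparse}

In this section, \(q=O(\ell)\) and \(\Delta=O(\ell)\). Then
\begin{equation}\label{eq:small}
  \max\{k,q,\ell,\Delta\}=d^{o(1)},\qquad D=o(\ell).
\end{equation}
Indeed, if \(u=1\), then \(N/p\le d\) and \(\log N\ge k\log2\), so \eqref{eq:H} forces \(k=d^{o(1)}\). If \(D=1\), then \(k=q=O(\log d)\). Otherwise, \(\binom k2\le q=O(k\log d)\). It remains to use \(D\log(d/D)\le\ell\le k\log d\).

Write \(\deg(T)=\sum_{S\supseteq T}\omega_S\), a Poisson variable of mean \(\Delta\). Let \(\E^T\) and \(\P^T\) refer to a uniform \(S\) containing \(T\). Each item outside \(T\) belongs to this \(S\) with probability at most \(k/(d-k)=d^{-1+o(1)}\).

\subsection{Indicator coefficients}

The functions \(\sqrt{p/q}\,h_T\) have unit norm. Their Gram matrix has entries \(\P^T(T'\subseteq S)\) and eigenvalues
\[
  \binom{k-r}{D-r}\binom{d-D-r}u\Big/\binom{d-D}u,\qquad0\le r\le D;
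\]
see \citet[Chapter~6]{GM2016}. The smallest occurs at \(r=D\) and is \(1-o(1)\). Hence every scalar or vector-valued function \(g=\sqrt{p/q}\sum_T\xi_Th_T\) satisfies
\begin{equation}\label{eq:coef}
  \sum_T|\xi_T|^2\le\{1+o(1)\}\|g\|^2 .
\end{equation}
Also, Cauchy--Schwarz over the \(q\) subsets of \(S\) gives, for \(\mathcal C\subseteq\Sdk\),
\begin{equation}\label{eq:mass}
  \|g\one_{\mathcal C}\|^2\le q\sum_T|\xi_T|^2\,\P^T(S\in\mathcal C).
\end{equation}

\subsection{Poorly covered subsets}

\begin{lemma}\label{lem:degree}
Let \(0\le b<1\) satisfy \(\limsup\Delta I(b)/\ell<1\), and suppose that \(b=0\) or \(\Delta\to\infty\). The number \(X\) of sets \(T\) with \(\deg(T)=\lfloor b\Delta\rfloor\) satisfies \(\E X\to\infty\) and \(X/\E X\to1\) in probability.
\end{lemma}

\begin{proof}
Put \(j=\lfloor b\Delta\rfloor\). Stirling's formula gives \(\E X=\exp\{\ell-\Delta I(b)+o(\ell)\}\). For \(T\ne T'\), the two degrees are \(V+W\) and \(V'+W\), with independent Poisson summands and \(\E W\le d^{-1+o(1)}\). Since \(j\le\E V\), we have \(\P(V=i)\le\P(V=j)\) for \(i\le j\). Both degrees therefore equal \(j\) with probability at most
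\[
  \P(V=j)^2\le e^{2\E W}\P\{\deg(T)=j\}^2 .
\]
Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Tangled multisets}

Assume now that \(\Delta\asymp\ell\). Fix \(\delta>0\), and let \(L=O(\ell)\). The \emph{load} \(c_A(T)\) is the number of members of \(A\) containing \(T\). A member \(S\supseteq T\) of \(A\) is \emph{crowded at \(T\)} if
\[
  \sum_{T'\subseteq S,\ T'\ne T}c_{A-S}(T')\ge\delta\Delta .
\]
Call \(A\) \emph{tangled} if \(|A|\le L\) and, for some \(T\), at least \(\delta\Delta\) members are crowded at \(T\).

\begin{lemma}\label{lem:tangle}
If a field satisfies \(\|\psi\|^2\le p\) for every \(\omega\), then \(\int\one_{\{A\text{ tangled}\}}\|\psi_A\|^2=o(1)\).
\end{lemma}

\begin{proof}
Consider a list \(T,S_1,\ldots,S_r\) in which each \(S_i\) contains a \(D\)-subset of an earlier entry. Say that \(S_i\) is \emph{closing} if it also contains a further item from the earlier entries. We first show that a tangled \(A\) contains such a list of distinct members, with \(r\le12D\) and at least \(4D\) closing entries.

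Start from a set \(T\) as in the definition, and perform \(4D\) rounds. Each round will add at most three members, the last of which is closing. By \eqref{eq:small}, at least \(\delta\Delta/2\) crowded members are unlisted at every stage.

Suppose that some unlisted crowded \(S\) shares more than \(D\) items with another member \(S'\). If \(S'\) is listed, append \(S\). Otherwise, append \(S\) and then \(S'\). In both cases, the last entry is closing.

If there is no such \(S\), then each unlisted crowded member meets at least \(\delta\Delta\) other members in a \(D\)-subset different from \(T\). Since \(\delta^2\Delta^2/2>L\), two unlisted crowded members \(S,S''\) have a common such neighbor \(S'\). Append \(S\), then \(S'\) if it is unlisted, and then \(S''\). The last entry contains \(T\) and an item of \(S'\setminus T\), so it is closing.

We now count the lists, giving weight \(n/N\) to each \(S_i\). There are \(p\) choices of \(T\) and at most \(2^r\) choices of closing positions. Given the earlier entries, the possible \(S_i\) have total weight at most \((1+rq)\Delta=d^{o(1)}\), and the closing ones have total weight at most \(d^{-1+o(1)}\). All lists together thus have weight at most \(p\,d^{-4D+o(D)}\). Iterating \eqref{eq:shift} and using the isometry,
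\[
  \int\one_{\{A\text{ tangled}\}}\|\psi_A\|^2
  \le\sum_{\text{lists}}\Bigl(\frac nN\Bigr)^r\E\|\nabla_{S_1}\cdots\nabla_{S_r}\psi\|^2
  \le4^{12D}p^2d^{-4D+o(D)} .
\]
This tends to zero because \(p\le d^D\).
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}

We may assume that \(y_0<1\), \(\gamma<1\), and \(z\ge0\). Suppose, along a subsequence, that \(\P\{\lmin(\G)\le z\}\ge c>0\). Fix a small \(\delta>0\), and apply Lemma~\ref{lem:trunc} with
\[
  F(t)=e^{-\theta(t-z)_+},\qquad\theta=\ell/\delta,\qquad L=\ell/\delta^2 .
\]
Then \(Z=\fn\psi^2=\E\tr F(\G)^2\ge c\). Since \(tF(t)^2\le(z+\delta)F(t)^2+p^{-2}\),
\[
  \En(\psi)=\E\tr\{\G F(\G)^2\}\le(z+\delta)Z+1/p .
\]
Divide both \(\psi\) and its truncation \(f\) by \(\sqrt Z\). We obtain
\begin{equation}\label{eq:test}
  \fn{\psi-f}^2\le\delta,\qquad1-\sqrt\delta\le\fn f\le1,\qquad\En(f)\le z+\delta+o(1).
\end{equation}

\subsection{The case \(\gamma=0\)}

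Choose \(y'\in(y_0,1)\) with \((1-\sqrt{y'})^2>z\). Since \(L/\Delta\to0\), Lemma~\ref{lem:energy} with \(\tau=1-\sqrt{y'}\) gives
\[
  \En(f)\ge(1-\sqrt{y'})^2\fn f^2-o(1).
\]
For small \(\delta\), this contradicts \eqref{eq:test}.

\subsection{The case \(0<\gamma<1\)}

Here \(q=y\Delta=O(\ell)\), so Section~\ref{app:sparse} applies. The function \(b\mapsto b\{1-y_0/(1-b)\}\) increases up to \(b=1-\sqrt{y_0}\). We can therefore choose, independently of \(\delta\), numbers \(b\in(0,a_0)\) and \(y'\in(y_0,1-b)\) such that
\[
  \tau=1-\frac{y'}{1-b}\qquad\text{satisfies}\qquad\tau b>z .
\]
Constants in \(O(\cdot)\) below depend only on \(b\) and \(y'\). Terms \(o(1)\) vanish as \(d\to\infty\) with \(\delta\) fixed.

\emph{Step 1: heavy and light parts.}
Write \(f_A=\sqrt{p/q}\sum_T\xi_{A,T}h_T\). By \eqref{eq:coef} and the pigeonhole principle, some integer \(H\in[\delta\Delta,2\delta\Delta]\) satisfies
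\begin{equation}\label{eq:boundary}
  \int\sum_{T:\,c_A(T)=H}|\xi_{A,T}|^2=o(1).
\end{equation}
Call \(T\) \emph{heavy} for \(A\) if \(c_A(T)\ge H\), and \emph{light} otherwise. Keeping only the heavy, or only the light, terms in each \(f_A\) defines fields \(f^\sharp\) and \(f^\flat\), with random coefficients \(\xi_T^\sharp\) and \(\xi_T^\flat\). Set
\[
  X^\flat=\fn{f^\flat}^2,\qquad
  X^\sharp=\sum_T\E|\xi_T^\sharp|^2=\int\sum_{T\text{ heavy}}|\xi_{A,T}|^2 .
\]
Only multisets with \(|A|\le L\) matter. Call \((A,S)\) \emph{regular} if \(S\) contains at most one heavy set and its light subsets have total load at most \(H\). Let \(\mathcal C_A\) consist of those \(S\) that contain a heavy set or form an irregular pair with \(A\).

Under \(\P^T\), the set \(S\setminus T\) avoids all members of \(A\), except with probability at most \(d^{-1+o(1)}\). When it does, every other \(D\)-subset of \(S\) has load zero. The pair is then regular, and \(S\notin\mathcal C_A\) if \(T\) is light. Thus \eqref{eq:coef} and \eqref{eq:mass} give
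\begin{equation}\label{eq:leak}
  \int\|f_A^\flat\one_{\mathcal C_A}\|^2=o(1).
\end{equation}
The function \(f_A^\sharp\) is supported on \(\mathcal C_A\). It involves at most \(qL\) normalized indicators, whose pairwise inner products are at most \(d^{-1+o(1)}\). Hence \(\fn{f^\sharp}^2\le X^\sharp+o(1)\), and \eqref{eq:leak} yields
\begin{equation}\label{eq:split}
  \fn f^2\le X^\flat+X^\sharp+o(1).
\end{equation}

\emph{Step 2: splitting the energy.}
For a regular pair, write \(f_A(S)+f_{A+S}(S)=\alpha+\beta\), where
\[
  \alpha=f_A^\flat(S)+\sqrt{\frac pq}\sum_{T\subseteq S\text{ heavy}}(\xi_{A,T}+\xi_{A+S,T}),
  \qquad
  \beta=\sqrt{\frac pq}\sum_{T\subseteq S\text{ light}}\xi_{A+S,T}.
\]
Heavy and light refer to \(A\), so the first sum has at most one term. By \eqref{eq:energy} and \eqref{eq:square},
\begin{equation}\label{eq:ab}
  \En(f)\ge\tau\int\E_S[\one_{\mathrm{reg}}|\alpha|^2]
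  -\frac\tau{1-\tau}\int\E_S[\one_{\mathrm{reg}}|\beta|^2].
\end{equation}
Apply \eqref{eq:shift} to the last integral. If \((A-S,S)\) is regular, the sets \(T\subseteq S\) with \(c_A(T)\le H\) have total load at most \(q+H\) in \(A\). Summing over these sets, Cauchy--Schwarz gives
\[
  \Bigl|\sum_T\xi_{A,T}\Bigr|^2\le(q+H)\sum_T\frac{|\xi_{A,T}|^2}{c_A(T)}.
\]
As \(S\) ranges over \(A\), each \(T\) occurs at most \(c_A(T)\) times. By \eqref{eq:coef} and \eqref{eq:boundary},
\begin{equation}\label{eq:beta}
  \int\E_S[\one_{\mathrm{reg}}|\beta|^2]
  \le\frac yq(q+H)\int\sum_{T:\,c_A(T)\le H}|\xi_{A,T}|^2
  \le(y+2\delta)X^\flat+o(1).
\end{equation}
For \(\alpha\), treat \(S\notin\mathcal C_A\) and \(S\in\mathcal C_A\) separately. By \eqref{eq:leak} and the triangle inequality,
\begin{equation}\label{eq:alpha}
  \int\E_S[\one_{\mathrm{reg}}|\alpha|^2]\ge X^\flat+\bigl(\sqrt{\mathcal H}-o(1)\bigr)_+^2-o(1),
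\end{equation}
where
\[
  \mathcal H=\int\sum_{T\text{ heavy}}\E^T\bigl[\one_{\mathrm{reg}}|\xi_{A,T}+\xi_{A+S,T}|^2\bigr].
\]

\emph{Step 3: comparison with the observed coverage.}
Put \(R_T=\deg(T)/\Delta\). The argument that proved \eqref{eq:energy} gives, for vector-valued polynomials \(g,g'\) in \(\omega\),
\begin{equation}\label{eq:R}
  \E[R_T\,g\cdot g']=\int\E^T\bigl[(g_A+g_{A+S})\cdot(g'_A+g'_{A+S})\bigr].
\end{equation}
We also use the following form of \eqref{eq:shift}:
\begin{equation}\label{eq:shiftT}
  \int\E^T\Phi(A,S)=\frac1\Delta\int\sum_{S\in A,\ S\supseteq T}\Phi(A-S,S).
\end{equation}
Take \(g=g'=\xi_T^\sharp\) in \eqref{eq:R} and sum over \(T\). The result exceeds \(\mathcal H\) by two kinds of terms. Those with \(c_A(T)=H-1\) contribute \(o(1)\), by \eqref{eq:boundary} and \eqref{eq:shiftT}. The others have \(T\) heavy and \((A,S)\) irregular, and each is at most \(2|\xi_{A,T}|^2+2|\xi_{A+S,T}|^2\).

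The first summand contributes \(o(1)\), because irregular pairs have \(\P^T\)-probability \(o(1)\). For the second, irregularity implies that \(S\) is crowded at \(T\) in \(A+S\). An untangled multiset has fewer than \(\delta\Delta\) such members. A tangled one has at most \(L\), and \(L/\Delta\) is bounded. Moreover, tangled multisets carry mass \(o(1)\), by Lemma~\ref{lem:tangle}, \(Z\ge c\), and \(\|f_A\|\le\|\psi_A\|\). By \eqref{eq:shiftT}, we conclude that
\begin{equation}\label{eq:H1}
  \mathcal H\ge\sum_T\E[R_T|\xi_T^\sharp|^2]-2\delta-o(1)
  \ge bX^\sharp-\sum_T\E\bigl[\one_{\{R_T<b\}}|\xi_T^\sharp|^2\bigr]-2\delta-o(1).
\end{equation}

\emph{Step 4: coverage below \(b\Delta\) is negligible.}
We bound the last sum using \(f^\sharp=\psi-(\psi-f)-f^\flat\).

Since \(\|F(\G)\|_{\mathrm{op}}\le1\), equation \eqref{eq:coef}, applied to \(v\cdot\psi\) for unit vectors \(v\), shows that each coefficient of \(\psi\) has squared length at most \(2/c\). The Poisson Chernoff bound gives \(\P(R_T<b)\le e^{-\Delta I(b)}\). So \(\psi\) contributes at most \((2/c)e^{\ell-\Delta I(b)}\), which tends to zero because \(I(b)>\gamma\). The field \(\psi-f\) contributes at most \(2\delta\), by \eqref{eq:test} and \eqref{eq:coef}.

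For \(g=\xi_T^\flat\), subtract \(\E[g\cdot g']=\int g_A\cdot g'_A\) from \eqref{eq:R}. Only multisets with \(c_A(T)<H\) contribute. By \eqref{eq:shiftT},
\[
  \int\one_{\{c_A(T)<H\}}\E^T|g'_{A+S}|^2\le\frac H\Delta\E|g'|^2\le2\delta\,\E|g'|^2,
\]
and the same holds for \(g\). Cauchy--Schwarz gives
\[
  \bigl|\E[(R_T-1)\,g\cdot g']\bigr|\le(2\sqrt{2\delta}+2\delta)\bigl(\E|g|^2\,\E|g'|^2\bigr)^{1/2}.
\]
Choosing \(g'=(R_T-1)g\) shows that \(\E|(R_T-1)g|^2=O(\delta)\E|g|^2\). Since \(\one_{\{R_T<b\}}\le(R_T-1)^2/(1-b)^2\), the field \(f^\flat\) contributes \(O(\delta)\). Thus \eqref{eq:H1} becomes
\[
  \mathcal H\ge bX^\sharp-O(\delta)-o(1).
\]

\emph{Step 5: conclusion.}
Insert this bound, \eqref{eq:beta}, and \eqref{eq:alpha} into \eqref{eq:ab}. Since \(y\le y'\) and \(y'/(1-\tau)=1-b\),
\[
  \En(f)\ge\tau b\,(X^\flat+X^\sharp)-O(\delta)-o(1)\ge\tau b-O(\sqrt\delta)-o(1),
\]
where we used \eqref{eq:split} and \eqref{eq:test}. For small \(\delta\), this contradicts the energy bound in \eqref{eq:test}. \qed

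\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\subsection{The bulk bound}

For \(\zeta\in\mathbb C\setminus[0,\infty)\) and an independent uniform \(S\), put \(s(\zeta)=x(S)^\top(\G-\zeta)^{-1}x(S)/n\). Compute \(n^{-1}\E\tr\{\G(\G-\zeta)^{-1}\}\) directly, and then by the Poisson identity and the Sherman--Morrison formula. This gives
\begin{equation}\label{eq:resolvent}
  y+\zeta\,\E s(\zeta)=\E\frac{s(\zeta)}{1+s(\zeta)}.
\end{equation}
We also use the Poincar\'e inequality \(\operatorname{Var}(g)\le n\,\E_S\E(\nabla_Sg)^2\), which follows from the isometry and \eqref{eq:shift}.

We claim that \(\lmin(\G)\le(1-\sqrt{y_0})^2+o_{\P}(1)\). For \(y_0=0\), this follows from \(\tr\G/p=1+o_{\P}(1)\). Let \(y_0>0\), and suppose that along a subsequence \(\P\{\lmin(\G)>z_2\}\ge c>0\), where \(z_2>z_1>(1-\sqrt{y_0})^2\).

By interlacing and the Poincar\'e inequality, the number of eigenvalues in \([0,z_2]\) has variance at most \(n\). It vanishes with probability at least \(c\), so its mean is at most \(\sqrt{n/c}=o(p)\). Let \(\varrho\) be the spectral measure of \(\G\) at the unit vector \(x(S)/\sqrt p\). Then \(\E\varrho([0,z_2])\to0\). Choose \(\eta\to0\) with \(\E\varrho([0,z_2])=o(\eta^3)\), and put
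\[
  \zeta=z_1+\mathrm i\eta,\qquad
  s_0=y\int_{(z_2,\infty)}\frac{\varrho(\mathrm dt)}{t-z_1}\ge0,\qquad \bar s=\E s_0 .
\]
Outside an event of probability \(o(\eta)\), we have \(\varrho([0,z_2])\le\eta^2\), and hence \(s(\zeta)=s_0+O(\eta)\). Both \(s(\zeta)\) and \(s(\zeta)/\{1+s(\zeta)\}\) are resolvent forms, so both are bounded by \(y/\eta\). Thus \eqref{eq:resolvent} and Jensen's inequality give
\[
  y+z_1\bar s\le\frac{\bar s}{1+\bar s}+o(1)
  \le\frac{y+z_1\bar s}{(\sqrt y+\sqrt{z_1})^2}+o(1).
\]
This is impossible, since \(y_0>0\) and \(\sqrt{y_0}+\sqrt{z_1}>1\).

\subsection{The coverage bound}

It remains to treat \(a_0<1-\sqrt{y_0}\). Then \(\gamma>0\), and Section~\ref{app:sparse} applies. If \(\gamma>1\), Lemma~\ref{lem:degree} with \(b=0\) provides an indicator \(h_T\) that vanishes on the sample. Otherwise, \(\Delta\asymp\ell\), and the lemma applies to any \(b\in(a_0,1-\sqrt{y_0})\). If \(y_0=0\), use \(h_T\) for a set of degree \(\lfloor b\Delta\rfloor\). Its Rayleigh quotient is \(b+o(1)\), and we let \(b\downarrow a_0\).

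Suppose that \(y_0>0\), so \(q=y\Delta\to\infty\). Fix an integer \(r\), and condition on \(\deg(T)=\lfloor b\Delta\rfloor\). Give \(T\) level \(0\). For \(j=0,\ldots,r\), visit the level-\(j\) sets one at a time, and reveal the sampled sets that contain them and have not yet been revealed. These sampled sets form generation \(j\), and their other \(D\)-subsets form level \(j+1\).

At each visit after the first, the extensions by \(u\) previously unseen items are unexplored and have total Poisson intensity \(\Delta\{1-o(1)\}\). All other extensions have total intensity at most \(d^{-1+o(1)}\). With probability tending to one, only \(d^{o(1)}\) sets are revealed, and each of them brings \(u\) new items. The explored structure is then a tree. By Poisson concentration, its generation sizes satisfy
\[
  e_0=\lfloor b\Delta\rfloor,\qquad e_j=\{1+o(1)\}\Delta(q-1)e_{j-1}
\]
with probability tending to one. Among the \(X\) sets of Lemma~\ref{lem:degree}, the expected number for which this description fails is \(o(\E X)\). It therefore holds for at least one of them, with probability tending to one.

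For such a set, put \(t=y_0/(1-b)\) and \(\rho=t^2/y_0<1\). Let \(g=\sqrt{p/q}\sum_{T'}\xi_{T'}h_{T'}\), with coefficient \(\{-t/(q-1)\}^j\) on level \(j\le r\) and zero elsewhere. On generation \(j<r\), it equals \(\sqrt{p/q}\,(1-t)\{-t/(q-1)\}^j\). On generation \(r\), the factor \(1-t\) is absent. It vanishes on the rest of the sample. Hence
\[
  \frac1n\sum_S\omega_Sg(S)^2\to b(1-t)^2\sum_{j<r}\rho^j+b\rho^r,
  \qquad
  \sum_{T'}\xi_{T'}^2\to1+b\sum_{j=1}^r\rho^j .
\]
By \eqref{eq:coef}, the ratio of these limits bounds \(\lmin(\G)\) from above, up to \(o(1)\). Since \((1-b)\rho=t\), this ratio tends, as \(r\to\infty\), to
\[
  \frac{b(1-t)^2}{1-(1-b)\rho}=b\left(1-\frac{y_0}{1-b}\right).
\]
Letting \(b\downarrow a_0\) finishes the proof. \qed

\section{Proofs of the main theorems}

\subsection{Proof of Theorem~\ref{thm:main}}

If \(n<p\), both quantities are zero. Otherwise, it suffices to consider subsequences along which \(y\) and \(\ell/\Delta\) converge in \([0,1]\) and \([0,\infty]\). A sample of size \(n\) can be coupled so that, with probability tending to one, it lies between Poissonized samples of means \(n-n^{2/3}\) and \(n+n^{2/3}\). The unnormalized Gram matrix increases with the sample, and the three samples have the same limits \(y_0\) and \(\gamma\). Propositions~\ref{prop:lower} and~\ref{prop:upper} and the continuity of \(\Lambda\) give the result. \qed

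\subsection{Proof of Theorem~\ref{thm:ls}}

\emph{Part (i).}
If \(n^\star=p\), then \(n<p\). Otherwise, \(q<\ell\) and \(\Delta\le(1-\kappa)\ell\). Apply Lemma~\ref{lem:degree} with \(b=0\) to a Poissonized sample of mean \((1-\kappa/2)n^\star\). This sample contains ours and leaves some \(T\) uncovered, with probability tending to one. In both cases, \(\G\) is singular.

Now give the orthonormal coefficients of \(f^\star\) independent \(N(0,v)\) priors. Given the data, the component of \(f^\star\) along a unit null vector of \(\G\) is still \(N(0,v)\). It lies within \(M_d\) of any estimate with probability at most \(M_d/\sqrt v\). Let \(v\to\infty\).

\emph{Part (ii).}
Both \(y\) and \(\ell/\Delta\) are at most \(1/(1+\kappa)\). So \(\Lambda(y,a)\ge2c_\kappa\) for some \(c_\kappa>0\), and Theorem~\ref{thm:main} gives the first claim. The coefficient error of least squares is
\[
  \G^{-1}\,\frac1n\sum_{j=1}^nx(S_j)\{f^\perp(S_j)+\varepsilon_j\}.
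\]
The average has centered summands and second moment \((\sigma^2+\|f^\perp\|^2)p/n\). This proves \eqref{eq:oracle}.

When \(f^\perp=0\), the conditional risk is \(\sigma^2\tr(\G^{-1})/n\). It remains to show, along subsequences with \(y\to y_0\), that \(\tr(\G^{-1})/p\to1/(1-y_0)\) in probability. If \(y_0=0\), this follows from \(\lmin(\G)\to1\) and \(\tr\G=p\). If \(y_0>0\), the coupling above lets us Poissonize. Fix \(\eta>0\), and put \(M_\eta=\E\tr(\G+\eta)^{-1}/p\).

Apply Lemma~\ref{lem:trunc} with \(F(t)=1/(t+\eta)\), \(\theta=1/\eta\), and \(L=\sqrt\ell\). The resulting field satisfies
\[
  \En(f)\le pM_\eta+o(p),\qquad\fn f^2\le p/\eta^2,\qquad
  \|f_\varnothing\|^2=\tr\bigl[\{\E F(\G)\}^2\bigr]\ge pM_\eta^2 .
\]
Since \(L/\Delta\to0\), Lemma~\ref{lem:energy} with any fixed \(\tau<1-y_0\) gives \(M_\eta\ge\tau M_\eta^2-o(1)\). Hence \(\limsup M_\eta\le1/(1-y_0)\). Conversely, \eqref{eq:resolvent} at \(\zeta=-\eta\) and Jensen's inequality give
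\[
  1-\eta M_\eta\le\frac{M_\eta}{1+yM_\eta},
\]
so \(\liminf M_\eta\ge1/(1-y_0)-O(\eta)\).

One additional observation changes \(\tr(\G+\eta)^{-1}\) by at most \(1/\eta\), so this trace has variance at most \(n/\eta^2=o(p^2)\). On the event \(\lmin(\G)\ge c_\kappa\), it differs from \(\tr(\G^{-1})\) by at most \(p\eta/c_\kappa^2\). Letting \(\eta\downarrow0\) proves \eqref{eq:risk}. \qed

\end{document}
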